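# A Short Proof of Feasibility for L-moments Interpolation

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider two maximum entropy families of quantile functions, built from the Shannon entropy and a growth function $b$ with $a(1-a)b(a)$ bounded. It is known that each family almost surely has exactly one member matching the first $k\ge 2$ empirical L-moments of $n\ge k$ independent observations from a smooth distribution. We give an elementary and self-contained proof of this theorem. It consists of an integration by parts, the minimization of one convex function, and a count of the zeros of a polynomial. The proof applies to every continuous sampling distribution and gives the exact condition on the sample size, $2n>k$.

## 1 Introduction

The L-moments of Hosking (1990) describe the location, scale and shape of any distribution with a finite mean. This makes them attractive for fitting asymmetric or heavy-tailed data. Before fitting a model in this way, one needs to know that the L-moment equations have a solution.

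The source paper, cited below as [S], constructs two families for this purpose. Its main result, Theorem 4, concerns an iid sample of size $n>k-1$ from a distribution with finite mean and a continuous, strictly positive density. It states that, in either family, the first $k$ empirical L-moment equations almost surely have a unique solution.

The proof in [S] represents quantile functions by spectral measures. It then places the empirical L-moments in the interior of a moment set, by means of density lemmas, a perturbation argument and a rank computation. Finally it invokes the duality theorem of Borwein and Lewis (1991).

We shall dispense with all of these steps. The equations say that a convex function of $k-1$ variables has a critical point. Such a point exists if the function tends to $+\infty$ along every ray. A ray on which this failed would give a nonzero polynomial of degree at most $k$ with $2n$ zeros, counted with multiplicity.

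The individual devices are classical. The study of the entropy potential along rays goes back at least to Mead and Papanicolaou (1984), for power moments. Counting double zeros is the standard tool for moment spaces (see Karlin and Shapley (1953)), and our condition $2n>k$ is the form their criterion for interior points takes here. The identities (3) and (5) below can be found in Broniatowski and Decurninge (2016). Hosking (2007) also combines entropy with L-moments, but obtains a different family.

General existence theorems for exponential families are proved in Blekherman and Lasserre (2012, Theorem 2.3) and, by coercivity, in Henrion (2025, Lemma 2) and Dymetman (2026, Proposition 19). These start from an interior point of a moment set. The simplification offered here is to read the growth of the potential directly from the spacings of the sample. No interior point has to be found, and no duality, approximation or existence theorem is quoted.

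Section 2 defines the families, Section 3 solves the equations, and Section 4 proves the main theorem. The unimodal families of [S] are a separate matter and are not considered.

## 2 The L-moments Inverse Problem

Fix $k\ge2$. Let $P_r$ be the shifted Legendre polynomial of degree $r$. We use only that $P_0=1$, $P_1(u)=2u-1$ and $\int_0^1P_r=0$ for $r\ge1$. The L-moments of an integrable quantile function $Q$ are

$$L_r(Q)=\int_0^1Q(u)P_{r-1}(u)\,du .$$

Adding a constant to $Q$ adds that constant to $L_1$ and leaves the other L-moments unchanged.

For $r=1,\dots,k-1$ and $\lambda\in\mathbb R^{k-1}$, put

$$K_r(a)=\int_a^1P_r(u)\,du,\qquad R_\lambda=\sum_{r=1}^{k-1}\lambda_rK_r .$$

The polynomial $K_r$ has degree $r+1$ and vanishes at $0$ and $1$. In particular $K_1(a)=a(1-a)$. Hence $\lambda\mapsto R_\lambda$ is a linear bijection onto the polynomials of degree at most $k$ that vanish at $0$ and $1$.

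Throughout, we fix

- a continuous function $w:(0,1)\to(0,\infty)$ such that $a(1-a)w(a)$ is bounded;
- a continuous increasing bijection $g:\mathbb R\to(0,\infty)$, for instance $g=\exp$.

Each function $wR_\lambda$ is then bounded.

**Definition 1.** Let

$$Q_\lambda(u)=\int_{1/2}^u w(a)\,g\big(w(a)R_\lambda(a)\big)\,da. \tag{1}$$

The family $\Gamma$ consists of the functions $\mu+Q_\lambda$, with $\mu\in\mathbb R$ and $\lambda\in\mathbb R^{k-1}$. The location-scale family $\Gamma'$ consists of the functions $\mu+\sigma Q_\lambda$, with $\mu\in\mathbb R$, $\sigma>0$ and $L_2(Q_\lambda)=1$.

The derivative of $Q_\lambda$ is continuous, positive and at most $C_\lambda/(u(1-u))$. Thus $|Q_\lambda(u)|\le C_\lambda|\log(u/(1-u))|$, and $Q_\lambda$ is integrable.

Given $(l_1,\dots,l_k)$, the inverse problem is to solve, in $\Gamma$ or in $\Gamma'$,

$$L_r(Q)=l_r,\qquad r=1,\dots,k. \tag{2}$$

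Uniqueness will always mean uniqueness of the parameters.

**Remark 1.** The families $\Gamma(\mu,\lambda_1,\dots,\lambda_{k-1})$ and $\Gamma(\mu,l_2,\lambda_1,\dots,\lambda_{k-1})$ of [S] are $\Gamma$ and $\Gamma'$ with $w=|b|$. Here $b$ is the growth function, and $|b|$ is extended continuously at $1/2$. Indeed, the constraint function $P_r^*(a)$ of [S] is $b(a)\int_a^1P_r$ for $a>1/2$, where $b>0$, and $b(a)\int_0^aP_r$ for $a<1/2$, where $b<0$. In both cases it equals $w(a)K_r(a)$.

The bound on $w$ is the standing assumption made in Remark 1 of [S]. The function $g$ is the derivative of the conjugate of the entropy function. For the Shannon entropy, under which Theorem 4 of [S] is stated, it is $e^y$ or $e^{y-1}$ according to the normalization.

## 3 L-moments Interpolation

### 3.1 A Solvability Condition

**Lemma 1.** *Let $Q$ be integrable on $(0,1)$, with a continuous positive derivative. Then*

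$$L_{r+1}(Q)=\int_0^1K_r(a)Q'(a)\,da,\qquad r=1,\dots,k-1. \tag{3}$$

*Proof.* We may assume $Q(1/2)=0$. By monotonicity, $u|Q(u)|\le\int_0^u|Q|\to0$ as $u\to0$. Likewise $(1-u)Q(u)\to0$ as $u\to1$. Integrate by parts on $[\varepsilon,1-\varepsilon]$ and let $\varepsilon\to0$. The boundary terms vanish because $|K_r|\le CK_1$ on $[0,1]$. The same bound, together with the case $r=1$, shows that the integrals converge absolutely. ∎

By (3), the L-moments of every such $Q$, and so of every member of $\Gamma$ or $\Gamma'$, satisfy the following condition.

**(SC)** $\quad\displaystyle\sum_{r=1}^{k-1}v_r\,l_{r+1}>0\quad$ for every $v\neq0$ such that $R_v\ge0$ on $[0,1]$.

### 3.2 Existence of Solutions

**Theorem 1.** *If $(l_1,\dots,l_k)$ satisfies* (SC), *then* (2) *has exactly one solution in $\Gamma$ and exactly one in $\Gamma'$. Otherwise it has no solution in either family.*

*Proof.* We have just seen that (SC) is necessary. Assume that it holds. Let $H$ be a primitive of $g$, and define

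$$\Phi(\lambda)=\int_0^1H(wR_\lambda)\,da-\sum_{r=1}^{k-1}\lambda_r\,l_{r+1}.$$

Since the functions $wK_r$ are bounded, we may differentiate under the integral sign. By (1) and (3),

$$\frac{\partial\Phi}{\partial\lambda_r}=L_{r+1}(Q_\lambda)-l_{r+1}.$$

The first equation of (2) only determines $\mu$. So the solutions in $\Gamma$ correspond to the critical points of $\Phi$. Now $\Phi$ is strictly convex, because $H$ is strictly convex and distinct polynomials agree at only finitely many points. Hence there is at most one critical point.

To find one, fix $v\ne0$ and consider the slope along the ray through $v$:

$$\frac{d}{dt}\Phi(tv)=\int_0^1wR_v\;g(t\,wR_v)\,da-\sum_{r=1}^{k-1}v_r\,l_{r+1}. \tag{4}$$

The integrand is bounded at $t=0$. As $t\to\infty$, it increases to $+\infty$ where $R_v>0$ and to $0$ elsewhere. We apply monotone convergence.

- If $R_v>0$ somewhere in $(0,1)$, the slope tends to $+\infty$.
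- Otherwise it tends to $-\sum_r v_rl_{r+1}$, which is positive by (SC) applied to $-v$.

In both cases $\Phi(tv)\to+\infty$.

It follows that the closed convex set $B=\{\Phi\le\Phi(0)\}$ is bounded. Otherwise there would be points $z_j\in B$ with $|z_j|\to\infty$ and $z_j/|z_j|\to v$, and $B$ would contain $tv=\lim_j tz_j/|z_j|$ for every $t\ge0$. So $\Phi$ attains a minimum on $B$. This is a global minimum, and hence the required critical point.

Finally consider $\Gamma'$. The second equation of (2) forces $\sigma=l_2$, which is positive by (SC) with $R_v=K_1$. The normalization and the equations of higher order then read

$$L_r(Q_\lambda)=l_r/l_2,\qquad r=2,\dots,k.$$

Condition (SC) is preserved under division by $l_2$. By the first part, these equations have exactly one solution $\lambda$. The first equation of (2) again determines $\mu$. ∎

**Remark 2.** The class $\Psi$ of [S] consists of the functions in Lemma 1 that are unbounded at both endpoints. Their L-moments satisfy (SC). Conversely, for $w(a)=1/(a(1-a))$ we have $\Gamma\subset\Psi$, since $g(wR_\lambda)$ is bounded away from zero. As (SC) does not involve $w$, it describes exactly the L-moment vectors of $\Psi$. Thus, for the functions $g$ allowed here, Theorem 1 also gives the interpolation statements in Theorems 2 and 3 of [S].

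## 4 Parameter Estimation

### 4.1 Feasibility with Empirical L-moments

Let $x_1\le\dots\le x_n$ be the ordered observations. As in [S], the empirical L-moments are those of the empirical quantile function:

$$\hat l_r=\sum_{i=1}^n x_i\int_{(i-1)/n}^{i/n}P_{r-1}(u)\,du .$$

(The weights are printed in [S] with a further factor $1/n$. Keeping that factor amounts to dividing the data by $n$, and does not affect the results below.)

**Proposition 1.** *If the sample has exactly $d$ distinct values, then $(\hat l_1,\dots,\hat l_k)$ satisfies* (SC) *if and only if $2d>k$.*

*Proof.* Since $R_v(0)=R_v(1)=0$, summation by parts gives

$$\sum_{r=1}^{k-1}v_r\,\hat l_{r+1}=\sum_{i=1}^nx_i\Big[R_v\big(\tfrac{i-1}n\big)-R_v\big(\tfrac in\big)\Big]=\sum_{i=1}^{n-1}(x_{i+1}-x_i)\,R_v\big(\tfrac in\big). \tag{5}$$

Let $T$ be the set of the $d-1$ points $i/n$ for which $x_{i+1}>x_i$. Suppose $R_v\ge0$ on $[0,1]$. Then (5) is positive unless $R_v$ vanishes on $T$. In that case each point of $T$ is an interior minimum, hence a multiple zero, and $R_v$ is divisible by

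$$a(1-a)\prod_{\tau\in T}(a-\tau)^2 .$$

This polynomial has degree $2d$. If $2d>k$, divisibility forces $v=0$, so (SC) holds. If $2d\le k$, the polynomial is itself of the form $R_v$, and it violates (SC). ∎

We can now state the main result. Since $n>k-1$ implies $2n>k$, it contains both parts of Theorem 4 of [S].

**Theorem 2.** *Let $k\ge2$, and let $w$ and $g$ be as in Section 2. Let $X_1,\dots,X_n$ be iid with a continuous distribution function. If $2n>k$, then almost surely the system*

$$L_r(Q)=\hat l_r,\qquad r=1,\dots,k,$$

*has*

*(a) exactly one solution in $\Gamma$;*

*(b) exactly one solution in $\Gamma'$.*

*If $2n\le k$, it has no solution in either family, whatever the sample.*

*Proof.* We always have $d\le n$. Ties have probability zero, so $d=n$ almost surely. Apply Proposition 1 and Theorem 1. ∎

**Remark 3.** The assumption that $g$ takes all positive values cannot be dropped in (a). By (3), $L_2(Q_\lambda)$ lies between $c\inf g$ and $c\sup g$, where $c=\int_0^1K_1w$. If the sampling density is positive on $\mathbb R$ and $n\ge2$, then (5) shows that $\hat l_2$ falls below any given positive bound with positive probability, and likewise above it. In particular, (a) does not extend to the Fermi–Dirac entropy mentioned in [S], for which $g$ is bounded.

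### 4.2 Calibration Algorithm

For any sample with more than $k/2$ distinct values, the proof gives the following procedure for $\Gamma'$.

**Steps of Calibration**

1. Compute $\hat l_1,\dots,\hat l_k$ and set $\hat\sigma=\hat l_2$.
2. With $l_r=\hat l_r/\hat\sigma$, find the unique minimizer $\hat\lambda$ of $\Phi$ on $\mathbb R^{k-1}$.
3. Set $\hat\mu=\hat l_1-\hat\sigma L_1(Q_{\hat\lambda})$.

For $\Gamma$, use the same steps with $\hat\sigma=1$.

## References

[S] The source paper: a manuscript on parametric families of quantile functions that interpolate L-moments. The title and authors do not appear in the copy used.

Blekherman, G. and Lasserre, J. B. (2012). The truncated K-moment problem for closure of open sets. *J. Funct. Anal.* 263, 3604–3616. Corrected version: arXiv:1108.0627.

Borwein, J. M. and Lewis, A. S. (1991). Duality relationships for entropy-like minimization problems. *SIAM J. Control Optim.* 29, 325–338.

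Broniatowski, M. and Decurninge, A. (2016). Estimation for models defined by conditions on their L-moments. *IEEE Trans. Inform. Theory* 62, 5181–5198. arXiv:1409.5928.

Dymetman, M. (2026). Exponential families from a single KL identity. arXiv:2604.28036.

Henrion, D. (2025). Maximal entropy in the moment body. arXiv:2507.02461, version of July 2026.

Hosking, J. R. M. (1990). L-moments: analysis and estimation of distributions using linear combinations of order statistics. *J. Roy. Statist. Soc. B* 52, 105–124.

Hosking, J. R. M. (2007). Distributions with maximum entropy subject to constraints on their L-moments or expected order statistics. *J. Statist. Plann. Inference* 137, 2870–2891.

Karlin, S. and Shapley, L. S. (1953). Geometry of moment spaces. *Mem. Amer. Math. Soc.* 12.

Mead, L. R. and Papanicolaou, N. (1984). Maximum entropy in the problem of moments. *J. Math. Phys.* 25, 2404–2417.
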